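# Structure inapproximability of alignment and decoding: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Fleming, Kolokolova and Nizamee proved that, unless P = NP, no polynomial-time algorithm comes within edit distance $l/2-l^\epsilon$ of a Viterbi alignment, of its list of fertilities, or of an optimal relaxed decoding for IBM Model 3. Here $l$ is the length of the English sentence, $\epsilon>0$ is any constant, and the model is part of the input. We derive all three bounds from a single reduction from Exact Cover by 3-Sets, with fertilities at most 3. The reduction builds in a known solution that is optimal exactly when no cover exists; otherwise, every optimal solution is far from it. One call to the approximation algorithm therefore decides the instance, and no witness has to be reconstructed.

**Keywords** IBM Model 3 · Viterbi alignment · Relaxed decoding · Structure approximation · Edit distance · Exact cover

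## 1 Introduction

Word-based statistical machine translation gives rise to two optimization problems. Alignment asks which words of a given English sentence most probably produced the words of a given French sentence. Decoding asks for the English sentence as well. For Model 3 of Brown et al. (1993), both are NP-hard (Udupa and Maji 2006).

One might settle for an answer that resembles an optimal one, even if its own probability is low. Fleming et al. (2015) showed that this too is hard, as soon as slightly more than half of the answer must be right. Their proof follows the method of Sheldon and Young (2013). It starts from monotone 1-in-3 SAT with at most three occurrences per variable, and amplifies one variable while preserving these restrictions. It then translates the formula into a Model 3 instance, reads the variable off an approximate solution, simplifies the formula, and repeats. Further arguments carry the bound from Hamming distance to edit distance, from fertilities to alignments, and, with a modified model, to decoding.

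Recovering a witness bit by bit is natural for SAT, since an approximation algorithm promises nothing on an unsatisfiable formula. An optimization problem, however, can be given a fallback solution, so that the algorithm is constrained on negative instances too. It is then enough to check whether its output resembles the fallback.

### 1.1 Our results

We give a short proof of the Model 3 lower bounds of Fleming et al. (2015, Theorems 2 and 3 and Corollary 4), collected below as Theorem 1 and Corollary 1. As in that paper, the model is part of the input, and hardness holds even with fertilities at most 3. We include the $L_1$ and $L_2$ versions, decoding with word order ignored, and the decoding bound $m/4-m^\epsilon$ in terms of the French length $m$. The separate results of that paper on phrase alignment and parameterized complexity are not treated here.

The proof uses one model for both problems and one call to the approximation algorithm. It needs no bounded-occurrence problem, no inapproximability result for SAT and no search-to-decision reduction. The only hardness result it assumes is the NP-completeness of Exact Cover by 3-Sets.

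Two small improvements come at no cost. Our tables are normalized probability distributions, and for alignments and decodings the $\epsilon$-term can be dropped (Corollary 2).

## 2 Alignment and relaxed decoding in IBM Model 3

Let $e=e_1\dots e_l$ be an English sentence and $f=f_1\dots f_m$ a French one. An *alignment* is a string $a=a_1\dots a_m$ over $\{0,\dots,l\}$. It assigns $f_j$ to $e_{a_j}$, where $e_0$ is the null word. The *fertility* $\phi_i$ is the number of indices $j$ with $a_j=i$, and $\phi_1\dots\phi_l$ is the *fertility string* of $a$. A model consists of fertility, lexicon and distortion tables $n,t,d$, which determine

$$
Pr(f,a\mid e)=n\Big(\phi_0\,\Big|\,\sum_{i=1}^l\phi_i\Big)\prod_{i=1}^l n(\phi_i\mid e_i)\,\phi_i!\;\prod_{j=1}^m t(f_j\mid e_{a_j})\prod_{j:\,a_j>0}d(j\mid a_j,m,l). \tag{1}
$$

Given $e$, $f$ and a model, a *Viterbi alignment* is an $a$ maximizing (1). In *relaxed decoding*, only $f$ and the model are given, and (1) is maximized over pairs $(e,a)$. We call the sentence $e$ of a maximizing pair an *optimal decoding*.

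### 2.1 A reduction with a fallback solution

An instance of *Exact Cover by 3-Sets* (X3C) consists of a set $U=\{u_1,\dots,u_{3q}\}$, $q\ge1$, and distinct three-element subsets $T_1,\dots,T_s$ of $U$. An *exact cover* is a partition of $U$ into $q$ of these triples. Deciding whether one exists is NP-complete (Garey and Johnson 1979, problem SP2).

Fix an instance and an integer $N\ge 3q$. The French sentence consists of $m=2N+3q$ distinct words:

$$f=x_1y_1\,x_2y_2\dots x_Ny_N\;u_1\dots u_{3q}.$$

Each English word is a set of two or three French words. The English vocabulary consists of $T_1,\dots,T_s$ and, for $1\le i\le N$, the sets

$$
A_i=\{x_i,y_i\},\qquad 
B_i=\begin{cases}\{y_i,x_{i+1},u_i\}&\text{if } i\le 3q,\\ \{y_i,x_{i+1}\}&\text{if } i>3q,\end{cases}
$$

where $x_{N+1}=x_1$. Thus the $A$-words and $B$-words alternate around a cycle, and the $B$-words also cover $U$.

For each English word $S$ of size $k$, and each $v\in S$, put

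$$n(0\mid S)=n(k\mid S)=\tfrac12,\qquad t(v\mid S)=\tfrac1k.$$

All other entries for $S$ are 0. Every distortion probability is $1/m$. The null word has fertility 0 with probability 1, so its lexicon distribution is immaterial. For the alignment problem, the English sentence is

$$e=A_1\dots A_N\;T_1\dots T_s\;B_1\dots B_N,\qquad l=2N+s.$$

Call an occurrence of an English word *used* if its fertility is non-zero.

**Lemma 1** *In every optimal solution of either problem, the used words are*

- *$B_1,\dots,B_N$, if there is no exact cover;*
- *$A_1,\dots,A_N$ and the triples of an exact cover, if there is one.*

*An optimal decoding consists of just these words, each occurring once.*

*Proof* A solution has positive probability exactly when $\phi_0=0$ and each used word receives precisely its own elements. The used words then form a partition $P$ of the words of $f$, and (1) equals

$$2^{-|e|}\,m^{-m}\prod_{S\in P}\frac{|S|!}{|S|^{|S|}}. \tag{2}$$

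A pair contributes $1/2$ to the product, and a triple contributes $2/9$.

The word $y_i$ lies only in $A_i$ and $B_i$, and $x_{i+1}$ lies only in $B_i$ and $A_{i+1}$. Hence, with indices taken cyclically,

$$A_i\in P\iff B_i\notin P\iff A_{i+1}\in P.$$

So $P$ is either the *fallback* $\{B_1,\dots,B_N\}$, which already covers all of $f$, or $\{A_1,\dots,A_N\}$ together with an exact cover of $U$. Every such partition is realized by a solution of each problem.

The product in (2) for a partition of the second kind exceeds that for the fallback by the factor

$$\frac{(1/2)^{N}(2/9)^{q}}{(1/2)^{N-3q}(2/9)^{3q}}=\Big(\frac{81}{32}\Big)^q>2^q.$$

In the alignment problem $|e|$ is fixed, so the fallback loses whenever a cover exists. In decoding, deleting an unused word doubles (2), so an optimal sentence has $|e|=|P|$. A partition of the second kind has $q$ more words than the fallback. This costs only a factor $2^q$, so again the fallback loses. □

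*Example 1* Let $q=s=1$, $T_1=U$ and $N=3$, so that $e=A_1A_2A_3T_1B_1B_2B_3$. Two alignments have positive probability. The fallback has fertility string $0000333$. The other has fertility string $2223000$ and is $81/32$ times as probable.

## 3 Structure inapproximability

By Lemma 1, optimal solutions look very different according to whether a cover exists. It remains to check that the permitted errors cannot hide this difference.

### 3.1 Edit distance approximation

The *edit distance* $d_E(z,w)$ is the least number of single-symbol insertions, deletions and replacements that turn $z$ into $w$. It is a metric, computable in polynomial time by dynamic programming. For strings of equal length, it is at most the Hamming distance.

**Lemma 2** *Let $z$ and $w$ be strings.*

(i) *If $d_E(z,w)<|z|/2$, then more than half of the entries of $w$ are symbols occurring in $z$.*

(ii) *Let $|z|,|w|\ge 2N$. If the length-$N$ prefixes of $z$ and $w$ have no symbol in common, and neither do their length-$N$ suffixes, then $d_E(z,w)\ge 2N$.*

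*Proof* Fix $k=d_E(z,w)$ operations turning $z$ into $w$. An entry of $z$ is a *survivor* if it is never deleted or replaced. Each operation removes at most one entry and creates at most one.

(i) The string $w$ contains at least $|z|-k>k$ survivors and at most $k$ other entries.

(ii) If there is no survivor, then $k\ge|z|\ge2N$. Otherwise, the leftmost survivor cannot lie in both prefixes, so in one of the strings at least $N$ non-survivors precede it. Thus at least $N$ operations take place to its left. By symmetry, at least $N$ further operations take place to the right of the rightmost survivor. □

**Theorem 1** (Fleming et al. 2015) *Let $\epsilon>0$ be a constant. Suppose that a polynomial-time algorithm, given the model as part of its input, performs one of the following tasks:*

(a) *given $e$ and $f$, it outputs a string within edit distance $l/2-l^\epsilon$ of the fertility string of some Viterbi alignment;*

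(b) *given $e$ and $f$, it outputs a string within edit distance $l/2-l^\epsilon$ of some Viterbi alignment, or a string of length $m$ that agrees with one in at least $l/2+l^\epsilon$ positions;*

(c) *given $f$, it outputs a sentence within edit distance $\max\{L/2-L^\epsilon,\ m/4-m^\epsilon\}$ of some optimal decoding or a reordering of it, where $L$ is the length of that decoding.*

*Then P = NP. This holds even if the algorithm works only for models in which fertilities above 3 have probability 0.*

These bounds can be negative for short sentences, so the guarantees are required only for sufficiently long ones. In the proof, this excludes only X3C instances of bounded size.

*Proof* Given an X3C instance, apply the construction of Sect. 2.1 with $N=(3q+s)^{\lceil1/\epsilon\rceil}$. This takes polynomial time. We have $l=2N+s$, $m=2N+3q$ and, by Lemma 1, $L\ge N$. Since $l^\epsilon,m^\epsilon\ge 3q+s$,

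$$
\frac l2-l^\epsilon<N<\frac m2<\frac l2+l^\epsilon,
\qquad
\frac m4-m^\epsilon<\frac N2\le\frac L2. \tag{3}
$$

Run the algorithm once, and let $w$ be its output. In each case we decide from $w$, in polynomial time, whether an exact cover exists.

(a) The fertility string of the fallback is $z=0^{N+s}\,3^{3q}\,2^{N-3q}$, where exponents denote repetition. By (3), $d_E(w,z^*)<N$ for the fertility string $z^*$ of some Viterbi alignment. If there is no cover, then $z^*=z$. If there is one, then $z^*$ begins with $2^N$ and ends with $0^N$. Lemma 2(ii) then gives $d_E(z,z^*)\ge2N$, and so $d_E(w,z)>N$ by the triangle inequality. Thus there is no cover if and only if $d_E(w,z)<N$.

(b) By (3), either guarantee puts $w$ at edit distance less than $m/2$ from a Viterbi alignment. If there is no cover, all $m$ entries of that alignment are positions of $B$-words; otherwise none is. By Lemma 2(i), there is no cover if and only if more than half of the entries of $w$ are positions of $B$-words.

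(c) By (3), $w$ is at edit distance less than $L/2$ from some ordering of an optimal decoding of length $L$. If there is no cover, all words of that decoding are $B$-words; otherwise none is. By Lemma 2(i), there is no cover if and only if more than half of the words of $w$ are $B$-words. □

### 3.2 Hamming distance and other measures

The remaining forms of the lower bound are special cases of Theorem 1.

**Corollary 1** *The conclusion of Theorem 1 also holds for an algorithm that outputs any of the following:*

(i) *an integer vector of length $l$ that agrees with the fertility string of some Viterbi alignment in at least $l/2+l^\epsilon$ entries, or lies within $L_1$ distance $l/2-l^\epsilon$ or $L_2$ distance $\sqrt{l/2-l^\epsilon}$ of it;*

(ii) *an alignment in which at least $l/2+l^\epsilon$ of the words $e_1,\dots,e_l$ receive the same French words as in some Viterbi alignment;*

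(iii) *a sentence of at most $L$ words that shares at least $L/2+L^\epsilon$ words, counted with multiplicity and in any order, with some optimal decoding of length $L$.*

*Proof* A wrong integer entry contributes at least 1 to the $L_1$ distance and to the squared $L_2$ distance. So each guarantee in (i) bounds the Hamming distance by $l/2-l^\epsilon$, and Theorem 1(a) applies. The fertility string of an alignment as in (ii) satisfies (i). In (iii), a suitable reordering of the decoding becomes the output after its at most $L/2-L^\epsilon$ unshared words are replaced or deleted, so Theorem 1(c) applies. □

**Corollary 2** *Unless P = NP, no polynomial-time algorithm always outputs a string at edit distance less than $m/2$ from some Viterbi alignment. Nor does one always output a sentence at edit distance less than $L/2$ from a reordering of some optimal decoding, where $L$ is the length of that decoding. Both statements hold for input models with fertilities at most 3.*

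*Proof* The tests in parts (b) and (c) of the proof of Theorem 1 use only these two bounds. No padding is needed, and one can take $N=3q$. □

### 3.3 Previous work on structure approximation

Hamilton et al. (2007) set up a general framework for approximating the structure of an optimal solution. For natural NP witnesses, Feige et al. (2000) used amplification to obtain Hamming distance lower bounds. Sheldon and Young (2013) reached $n/2-n^\epsilon$ for $n$-bit witnesses and every $\epsilon>0$ by elementary padding, and our choice of $N$ is their padding. Recent work extends the hardness for 3-SAT to distance $n/2$ and beyond; see Zabokritskiy (2026) and the references there.

The closest earlier works are Fleming et al. (2015) and its precursor, Kolokolova and Nizamee (2014). Both use a long alternating chain, as in the Vertex Cover argument of Sheldon and Young. Both handle edit distance by listing the two parity classes of the chain at opposite ends of the witness, and we keep this ordering.

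The other components also have precedents. Reductions from covering problems to translation models appear in Knight (1999) and Udupa and Maji (2006), and the all-or-nothing fertility table is taken from Fleming et al. An even cycle of sets with attached elements is essentially the truth-setting component in the NP-completeness proof for three-dimensional matching (Garey and Johnson 1979). Supplying a known solution that is optimal only on negative instances is a classical device, used for example by Papadimitriou and Steiglitz (1977) for the Traveling Salesperson problem.

The contribution here is to let one side of the cycle serve as the fallback. The cycle then records the answer to the whole instance, where the earlier chain recorded the value of one variable. This is what removes the search-to-decision loop and the intermediate satisfiability problems.

## 4 Conclusions

The structure inapproximability of Viterbi alignment and relaxed decoding for Model 3 follows from one exact cover construction and two elementary facts about edit distance.

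The term $l^\epsilon$ remains in the bound for fertilities because an unselected triple has fertility 0 in both kinds of solution, so the cycle must be long enough to outweigh the triples. It would be interesting to remove this term by an equally short argument while keeping fertilities at most 3.
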